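# Long-run risk-aware optimal switching with non-adapted costs in a stationary environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an ergodic theorem for optimal switching with finitely many modes and bounded, non-adapted costs, assuming only that the costs and the filtration are jointly stationary. The attainable average costs approach a convex set in $L^2$, so every risk mapping of the average cost that is uniformly $L^2$-continuous on bounded sets has a long-run value. We identify exactly which part of the costs survives averaging, through an adapted version of the Koopman–von Neumann and Furstenberg–Zimmer decompositions. This yields a necessary and sufficient condition for unobserved costs to be replaceable by their conditional means, and for one strategy to be optimal under all such risk mappings. For stationary nested convex risk mappings in an ergodic environment, a long-run value exists for all bounded costs if and only if the mapping acts as the conditional expectation on the next observation. In that case the ergodic reflected backward stochastic difference equations have a stationary solution. An example with random reporting delays is solved.

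**MSC2020 Classification:** 93E20, 37A30, 60G10, 91B06.

## 1 Introduction

### 1.1 Long-run switching problems

Martyr, Moriarty and Perninge [12] solved the optimal switching problem for a risk-aware agent whose information is a general filtration and who need not observe her costs. On an infinite horizon they require the costs to be dominated by a summable sequence. They also show by example that a risk-aware agent cannot in general treat an unobserved cost separately from her continuation value.

Summability excludes a plant that runs indefinitely in a stationary environment, and removing it raises two questions. Does the problem have a long-run value when the environment is neither Markovian nor mixing? And when do missing observations and risk attitude interact in the long run?

We show that the value of the average cost always exists, for every continuous risk mapping. The interaction has exactly one source: a hidden quantity whose level the agent cannot see, but whose changes she can track as they occur. An unknown parameter is one instance, and the unknown phase of a cycle is another.

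### 1.2 Setup and related work

Let $\tau$ be an invertible measure-preserving transformation of a complete probability space $(\Omega,\mathcal F,\mathbb P)$, and write $f(t)=f\circ\tau^t$. The filtration is *stationary*: the $\sigma$-algebras $\mathcal G_t=\tau^{-t}\mathcal G_0$, $t\in\mathbb Z$, increase and contain the null sets. For example, $\mathcal G_t$ may be generated by the whole past of a stationary observation process. We put $\mathcal G=\bigvee_t\mathcal G_t$. Ergodicity is assumed only where stated.

The modes form a set $\mathcal I$ with $2\le m<\infty$ elements. Moving from mode $i$ to mode $j$ at time $t$ and running for one period costs $\tilde g_{i,j}(t)$, where $\tilde g_{i,j}$ is $\mathcal F$-measurable and $|\tilde g_{i,j}|\le\gamma$. The set $\mathcal U$ of strategies consists of the adapted $\mathcal I$-valued sequences $(\xi_t)_{t\ge-1}$. The average cost is
$$C_T(\xi)=\frac1T\sum_{t=0}^{T-1}\tilde g_{\xi_{t-1},\xi_t}(t).$$

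Our results are as follows.

* **Convergence (Theorem 3.4).** Uniformly over strategies, $C_T(\xi)$ approaches a convex set $\mathcal A\subset L^2$. Every point of $\mathcal A$ is the limit under a single strategy.
* **Structure (Theorem 3.7).** Let $\mathcal K_0$ be generated by the bounded random vectors $\psi$ with $\psi\circ\tau=U\psi$ for some $\mathcal G_1$-measurable orthogonal matrix $U$. For bounded $f$, the averages $T^{-1}\sum_{t<T}a_tf(t)$ tend to zero in $L^2$, uniformly over adapted $|a_t|\le1$, if and only if $\mathbb E[f|\mathcal K_0]=0$.
* **Separation (Theorem 3.8).** The condition $\mathcal K_0=\mathcal G_0$ is equivalent to the long-run separation principle, to the existence of strategies optimal for all continuous risk mappings at once, and to stability of the filter in Cesàro mean.
* **Nested criterion (Theorems 2.4 and 2.5).** In an ergodic environment, the aggregated criterion of [12] has a long-run value for all costs only if it is linear in the next observation. For convex mappings this is also sufficient, and a stationary strategy then has bounded regret at every horizon.

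The closest earlier work is by van Handel [7], who treats stationary decision problems with partial information and no switching costs, extending the full-information result of Algoet [1]. He proves that conditional weak mixing gives a strategy that is optimal in probability, and obtains a converse for time-invariant information. Without switching costs, the implication (d)$\Rightarrow$(c) of Theorem 3.8 is essentially his. Here the converse is proved for every stationary filtration, the obstruction is identified, and the problem is solved when the obstruction is present. His almost sure results, under stronger hypotheses, are not covered by our $L^2$ statements.

For a trivial filtration Theorem 3.7 is the Koopman–von Neumann theorem [10] in the form given by Jones and Lin [8]. For a constant filtration it is a form of the decomposition of Furstenberg [6] and Zimmer [16], whose compact operator argument we adapt. Section 4 shows that the adapted decomposition differs from theirs. Limits of strategies are taken by the standard method of joinings, used for non-adapted tracking problems in [13].

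Ergodic backward equations and average risk criteria are studied for Markov models in [2, 15], and for path-dependent control in continuous time in [11]. Convex risk-neutral models in stationary environments are treated by duality in [3]. Our existence proof instead adapts the asymptotic centre iteration of Casini and Maluta [4].

Section 2 deals with the aggregated criterion and Section 3 contains the main results. Section 4 examines delayed observations. Elementary properties of $\mathcal A$ are proved in the appendix.

## 2 Long-run switching with aggregated risk mappings

We use the following notation:

* $\|\cdot\|$ is the norm of $L^2(\mathbb P)$, and relations between random variables hold almost surely.
* $\rho_0:L^\infty_{\mathcal F}\to L^\infty_{\mathcal G_0}$ is a conditional risk mapping. That is, it is monotone, $\rho_0(0)=0$, and $\rho_0(W+Z)=\rho_0(W)+Z$ for $Z\in L^\infty_{\mathcal G_0}$. Such a mapping is local: $\rho_0(\mathbf 1_BW)=\mathbf 1_B\rho_0(W)$ for $B\in\mathcal G_0$ (see [12, Appendix A]).
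* $\rho_t(W)=\rho_0(W\circ\tau^{-t})\circ\tau^t$.
* With $W_t=\tilde g_{\xi_{t-1},\xi_t}(t)$, the aggregated cost and its value are
$$J_T(\xi)=\rho_0\big(W_0+\rho_1(W_1+\dots+\rho_{T-1}(W_{T-1})\cdots)\big),\qquad V^i_T=\operatorname*{ess\,inf}_{\xi\in\mathcal U,\ \xi_{-1}=i}J_T(\xi).$$

We will use the following fact for several stationary filtrations $(\mathcal H_t)$:
$$\text{a bounded invariant function } k \text{ that is }\textstyle\bigvee_t\mathcal H_t\text{-measurable is }\mathcal H_0\text{-measurable.}\tag{2.1}$$
Indeed, $\|k-\mathbb E[k|\mathcal H_t]\|$ does not depend on $t$ and tends to zero.

**Definition 2.1.** The mapping $\rho_0$ is *separable* if $\rho_0(W+Z)=\rho_0(W)+\mathbb E[Z|\mathcal G_0]$ for all $W\in L^\infty_{\mathcal F}$ and $Z\in L^\infty_{\mathcal G_1}$.

Examples are the two-step evaluations $\mathbb E[R(W)|\mathcal G_0]$ of [14], where $R$ is any $\mathcal G_1$-conditional risk mapping. For separable $\rho_0$, locality and backward induction give
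$$J_T(\xi)=\mathbb E\Big[\sum_{t<T}\hat g_{\xi_{t-1},\xi_t}(t)\Big|\mathcal G_0\Big],\qquad \hat g_{i,j}=\rho_0(\tilde g_{i,j}).\tag{2.2}$$

### 2.1 Dynamic programming equations

Without mixing, the usual average cost equation with a constant gain may have no solution. We therefore let the gain be random.

**Theorem 2.2.** Let $\hat g_{i,j}$ be $\mathcal G_0$-measurable with $|\hat g_{i,j}|\le\gamma$. There are bounded $\mathcal G_0$-measurable $\lambda$ and $(u^i)_{i\in\mathcal I}$, with $0\le u^i\le2\gamma$, such that
$$u^i+\lambda=\min_{j\in\mathcal I}\big(\hat g_{i,j}+\mathbb E[u^j(1)|\mathcal G_0]\big),\qquad i\in\mathcal I.\tag{2.3}$$

*Proof.* Write $(\Phi u)^i$ for the right side of (2.3), and set $(\Psi u)^i=(\Phi u)^i-(\Phi u)^1$. On vectors with first coordinate zero, $\operatorname{sp}(x)=\max_ix^i-\min_ix^i$ is a norm. Put $|u|_\infty=\operatorname{ess\,sup}\operatorname{sp}(u)$.

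Each coordinate of $\Phi u-\Phi v$ lies between the conditional expectations of $\min_j(u^j-v^j)(1)$ and $\max_j(u^j-v^j)(1)$. Hence
$$\operatorname{sp}(\Psi u-\Psi v)\le\mathbb E[\operatorname{sp}(u-v)\circ\tau\,|\,\mathcal G_0].\tag{2.4}$$
So $\Psi$ is nonexpansive for $|\cdot|_\infty$, and $D(u)=\sup_n|\Psi^nu-u|_\infty$ is the diameter of the orbit of $u$. Since $\operatorname{sp}(\Phi u)\le2\gamma$ for every $u$, we have $D(0)\le2\gamma$.

Fix a bounded $u$ and let $u_n=\Psi^n u$. For each ordered pair $i\ne j$, choose a cluster point $c_{ij}(\omega)$ of $(u_n(\omega))_n$ that maximises $x^i-x^j$ among cluster points. This can be done $\mathcal G_0$-measurably by passing to measurable subsequences [5, Section 1.6]. Let $z$ be the average of these $m(m-1)$ points, and put $q=1-1/(m(m-1))$.

For any cluster point $c$, the number $(c-z)^i-(c-z)^j$ is an average of $m(m-1)$ terms. Each is at most $D(u)$, and the one coming from $c_{ij}$ is at most zero. Thus $\limsup_n\operatorname{sp}(z-u_n)\le qD(u)$. By (2.4), the conditional Fatou lemma and induction,
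$$\limsup_n\operatorname{sp}(\Psi^kz-u_n)\le qD(u)\qquad\text{for all }k\ge0.$$
So $\Psi^kz$ is within $qD(u)$ of every cluster point, and therefore of $z$. This proves $D(z)\le qD(u)$. Clearly also $|z-u|_\infty\le D(u)$.

Repeating the construction from $u=0$ gives a Cauchy sequence, whose limit is a fixed point of $\Psi$. For this limit, $(\Phi u)^i-u^i$ does not depend on $i$. The same holds after subtracting $\min_iu^i$ from every coordinate, and we then define $\lambda=(\Phi u)^i-u^i$. ∎

Given a solution and an initial mode, let $\xi^*_t$ be the first minimiser in (2.3), shifted to time $t$, with $i=\xi^*_{t-1}$. This is a stationary feedback strategy. Summing (2.3) along any $\xi\in\mathcal U$ gives
$$\sum_{t<T}\hat g_{\xi_{t-1},\xi_t}(t)\ \ge\ \sum_{t<T}\lambda(t)+u^{\xi_{-1}}(0)-u^{\xi_{T-1}}(T)+M_T(\xi),\tag{2.5}$$
with equality for $\xi^*$. Here $M(\xi)$ is the martingale with increments $u^{\xi_t}(t+1)-\mathbb E[u^{\xi_t}(t+1)|\mathcal G_t]$, so $\|M_T(\xi)\|\le\gamma\sqrt T$.

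We write $\bar\lambda=\lim_TT^{-1}\sum_{t<T}\lambda(t)$. It exists by Birkhoff's theorem and is $\mathcal G_0$-measurable by (2.1).

### 2.2 Relation to systems of RBSΔEs

**Definition 2.3.** The system of ergodic reflected backward stochastic difference equations (RBSΔEs) is, for $0\le t\le T$ and $i\in\mathcal I$,
$$\begin{cases}Y^i_t=Y^i_T+\sum_{s=t}^{T-1}\big(\rho_s(\tilde g_{i,i}(s)+\Delta M^i_{s+1})-\lambda(s)\big)-(M^i_T-M^i_t)-(A^i_T-A^i_t),\\[2pt] Y^i_t\le O^i_t:=\min_{j\ne i}\rho_t(\tilde g_{i,j}(t)+Y^j_{t+1})-\lambda(t),\\[2pt] (Y^i_t-O^i_t)\,\Delta A^i_{t+1}=0.\end{cases}$$
In a *stationary solution*, $Y_0$ and $\lambda$ are bounded and $\mathcal G_0$-measurable, $Y_t=Y_0\circ\tau^t$, $M$ is a martingale, and $A$ is predictable and non-decreasing.

**Theorem 2.4.** Suppose that $\rho_0$ is separable, and let $(u,\lambda)$ be given by Theorem 2.2 for $\hat g_{i,j}=\rho_0(\tilde g_{i,j})$. Then the system has a stationary solution with this $\lambda$ and $Y_0=u$. Moreover $V^i_T/T\to\bar\lambda$ almost surely, and the strategy $\xi^*$ started from $i$ satisfies $J_T(\xi^*)\le V^i_T+2\gamma$ for every $T$.

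*Proof.* Put $M_0=A_0=0$ and
$$\Delta M^i_{t+1}=Y^i_{t+1}-\mathbb E[Y^i_{t+1}|\mathcal G_t],\qquad \Delta A^i_{t+1}=\rho_t(\tilde g_{i,i}(t)+Y^i_{t+1})-\lambda(t)-Y^i_t.$$
The first equation follows from translation invariance. Equation (2.3) says that the smaller of $\Delta A^i_{t+1}$ and $O^i_t-Y^i_t$ is zero, which gives the remaining conditions.

By (2.2) and (2.5), both $V^i_T$ and $J_T(\xi^*)$ lie in $[w-2\gamma,w]$, where $w=u^i+\mathbb E[\sum_{t<T}\lambda(t)|\mathcal G_0]$. The last two claims follow, using conditional dominated convergence. ∎

### 2.3 Necessity of separability

**Theorem 2.5.** Let $\tau$ be ergodic, and suppose that $\rho_0(Z)\ne\mathbb E[Z|\mathcal G_0]$ for some $Z\in L^\infty_{\mathcal G_1}$. Then there are bounded $\mathcal G_1$-measurable costs for which $V^i_T/T$ almost surely fails to converge. If $\rho_0$ is convex, then $V^i_T/T$ converges almost surely for all bounded costs if and only if $\rho_0$ is separable.

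*Proof.* The costs will not depend on the modes, so we may replace $\rho_0$ by $-\rho_0(-\,\cdot)$ if necessary. We can thus assume that $B=\{\rho_0(Z)>\mathbb E[Z|\mathcal G_0]\}$ has positive probability. Then $h=\mathbf 1_B(Z-\rho_0(Z))$ satisfies $\rho_0(h)=0$ and $\mathbb Eh=-2c<0$. Let $H=\|h\|_\infty$.

The composition $R_T=\rho_0\circ\dots\circ\rho_{T-1}$ is a conditional risk mapping, and $R_T(\sum_{t<T}h(t))=0$. Define the $\mathcal G_0$-measurable variables
$$\Sigma_L=\sum_{t=-L}^{-1}(h(t)+c),\qquad b=\sup_{n\ge1}\max(\Sigma_{(2n)!},0).$$
Since $\Sigma_L/L\to-c$, the variable $b$ is finite. Since $|\Sigma_L(1)-\Sigma_L|\le2H$, the cost $\tilde g_{i,j}=b(1)-b$ is bounded. It is $\mathcal G_1$-measurable, so $V^i_T=R_T(b(T)-b)$.

If $T=(2n)!$, then $b(T)\ge\sum_{t<T}h(t)+cT$. Localising to the events $\{b\le k\}$ gives $V^i_T\ge cT-b$.

If $T=(2n+1)!$, consider the $\mathcal G_0$-event that $\Sigma_{(2k)!}\le-2HT$ for all $k>n$. Almost surely it occurs for all large $n$. On it, $\Sigma_{(2k)!}(T)\le0$ for $k>n$, so $b(T)\le(H+c)(2n)!$. By locality the same bound holds there for $V^i_T$. Consequently
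$$\liminf_T V^i_T/T\le0<c\le\limsup_T V^i_T/T.$$

Finally, let $\rho_0$ be convex and agree with $\mathbb E[\cdot|\mathcal G_0]$ on $L^\infty_{\mathcal G_1}$. For $Z\in L^\infty_{\mathcal G_1}$,
$$\rho_0(W+Z)\le(1-\varepsilon)\rho_0\big(W/(1-\varepsilon)\big)+\mathbb E[Z|\mathcal G_0].$$
Let $\varepsilon\downarrow0$, using that $\rho_0$ is nonexpansive in $L^\infty$. Applying the result also to $(W+Z,-Z)$ gives separability. The converse is Theorem 2.4. ∎

## 3 Long-run risk-aware optimal switching under general filtration

In view of Theorem 2.5, we now apply the risk mapping once, to the average cost. Let $\rho:L^\infty_{\mathcal F}\to\mathbb R$ be monotone, normalised and translation invariant. We call it *continuous* if it is uniformly continuous for $\|\cdot\|$ on each bounded subset of $L^\infty_{\mathcal F}$.

Examples are the entropic risk measure, average value at risk and expectation under any $\mathbb Q\ll\mathbb P$. If $\rho$ is continuous, so is $\rho(\cdot+X)-\rho(X)$ for a bounded background liability $X$. Neither convexity nor law invariance is assumed.

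Put $v_T=\inf_{\xi\in\mathcal U}\rho(C_T(\xi))$, and call $\xi$ *long-run optimal* if $\rho(C_T(\xi))-v_T\to0$.

### 3.1 The attainable set

Define
$$\mathcal A=\{C\in L^2:\ \|C_T(\xi)-C\|\to0\text{ for some }\xi\in\mathcal U\}.$$
A set $\mathcal D\subset L^2$ is *invariant* if $\mathcal D\circ\tau=\mathcal D$. It is *decomposable* if $\mathbf 1_BC+\mathbf 1_{B^c}C'\in\mathcal D$ whenever $C,C'\in\mathcal D$ and $B\in\mathcal G$. The next lemma is proved in the appendix.

**Lemma 3.1.** The set $\mathcal A$ is non-empty, closed, convex, invariant and decomposable.

Let $S$ be the shift $(Sa)_t=a_{t+1}$ on $\mathcal I^{\mathbb Z}$. Let $\mathcal B$ be the Borel $\sigma$-algebra and $\mathcal B_t=\sigma(a_s:s\le t)$.

**Definition 3.2.** A *stationary randomised strategy* is a probability kernel $\nu$ from $\Omega$ to $\mathcal I^{\mathbb Z}$ such that $\nu_{\tau\omega}=\nu_\omega\circ S^{-1}$ almost surely, and $\omega\mapsto\nu_\omega(E)$ is $\mathcal G_t$-measurable for all $t$ and $E\in\mathcal B_t$.

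The measure $\mathbb P_\nu=\mathbb P(d\omega)\nu_\omega(da)$ is then invariant under $\tau\times S$. Regard each $a\in\mathcal I^{\mathbb Z}$ as a deterministic strategy. The functions $C_L(a)(\omega)$ are Birkhoff averages for $\tau\times S$, so they converge $\mathbb P_\nu$-almost surely as $L\to\infty$.

**Lemma 3.3.** Let $\mathcal D\subset L^2$ be non-empty, convex, invariant and decomposable. Put
$$D_L(a)=\operatorname*{ess\,inf}_{C\in\mathcal D}\mathbb E\big[|C_L(a)-C|^2\,\big|\,\mathcal G\big],$$
which depends on $a$ only through $a_{-1},\dots,a_{L-1}$.

1. For every $\xi\in\mathcal U$, $\operatorname{dist}(C_L(\xi),\mathcal D)^2=\mathbb E[D_L(\xi)]$.
2. There is a stationary randomised strategy $\nu$ such that, for every $L$,
$$\limsup_{T\to\infty}\ \sup_{\xi\in\mathcal U}\operatorname{dist}(C_T(\xi),\mathcal D)^2\le\int D_L\,d\mathbb P_\nu.$$

*Proof.* In part 1, the inequality $\ge$ holds because $\xi$ is $\mathcal G$-measurable. By decomposability, the family defining $D_L(a)$ is directed downwards, so it contains a sequence decreasing to $D_L(a)$. Pasting these sequences over the finitely many values of $(\xi_{-1},\dots,\xi_{L-1})$ gives equality.

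For part 2, choose $T_n\to\infty$ and $\xi^n$ attaining the upper limit, and extend $\xi^n$ by a fixed mode at times $t<-1$. For each $s$ the sequence $\xi^{n,s}_t=\xi^n_{t+s}\circ\tau^{-s}$ is adapted. Put
$$\nu^n_\omega=\frac1{T_n}\sum_{s=0}^{T_n-1}\delta_{\xi^{n,s}(\omega)}.$$
Then $\nu^n(E)$ is $\mathcal G_t$-measurable for $E\in\mathcal B_t$, and $|\nu^n_{\tau\omega}(E)-\nu^n_\omega(S^{-1}E)|\le1/T_n$. Along a subsequence, $\nu^n(E)$ converges weakly in $L^2$ for each of the countably many cylinder sets $E$. Weak limits preserve positivity, additivity and measurability. By Kolmogorov's extension theorem the limits define a stationary randomised strategy $\nu$.

The average cost of $\xi^n$ over $[s,s+L)$ is $C_L(\xi^{n,s})\circ\tau^s$. The mean of these block averages over $0\le s<T_n$ is within $2\gamma L/T_n$ of $C_{T_n}(\xi^n)$. Convexity, invariance and part 1 give
$$\operatorname{dist}(C_{T_n}(\xi^n),\mathcal D)\le\frac{2\gamma L}{T_n}+\Big(\mathbb E\int D_L\,d\nu^n\Big)^{1/2}.$$
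Each $D_L(a)$ is integrable and the cylinder probabilities are bounded, so we may pass to the limit. ∎

**Theorem 3.4.** As $T\to\infty$,
$$\sup_{\xi\in\mathcal U}\operatorname{dist}(C_T(\xi),\mathcal A)\to0.$$
For every continuous risk mapping, $v_T\to v:=\inf_{C\in\mathcal A}\rho(C)$. For each $\varepsilon>0$ some strategy satisfies $\lim_T\rho(C_T(\xi))\le v+\varepsilon$. If $\rho$ is also convex, a long-run optimal strategy exists.

*Proof.* Take $\nu$ from Lemma 3.3 with $\mathcal D=\mathcal A$. Let $r=(r_t)_{t\ge-1}$ be independent uniform variables on an auxiliary space. Define $\xi^r_t$ recursively as the $r_t$-quantile of the law of $a_t$ under $\nu_\omega$, conditional on $a_s=\xi^r_s$ for $-1\le s<t$. Use a fixed mode if this condition has probability zero.

For fixed $r$, Definition 3.2 shows that $\xi^r\in\mathcal U$. Jointly, $(\omega,\xi^r(\omega))$ has the law of $(\omega,(a_t)_{t\ge-1})$ under $\mathbb P_\nu$. By Fubini's theorem, for almost every $r$ the bounded sequence $C_L(\xi^r)$ converges almost surely. Its limit lies in $\mathcal A$ by definition. Hence
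$$\int D_L\,d\mathbb P_\nu=\int\operatorname{dist}(C_L(\xi^r),\mathcal A)^2\,dr\longrightarrow0,$$
which proves the first claim.

Uniform continuity now gives $\liminf v_T\ge v$. Each $C\in\mathcal A$ has a strategy with $\rho(C_T(\xi))\to\rho(C)$. This gives $\limsup v_T\le v$ and the $\varepsilon$-optimal strategies. A continuous convex $\rho$ attains its infimum on the weakly compact convex set $\mathcal A$. ∎

**Remark 3.5.** The normalised $\alpha$-discounted cost equals $(1-\alpha)^2\sum_{T\ge1}T\alpha^{T-1}C_T(\xi)$. Since $\mathcal A$ is convex, the same value $v$ arises as $\alpha\uparrow1$.

If $\tau$ is ergodic, averaging shifts of $C\in\mathcal A$ shows that the constant $\mathbb EC$ lies in $\mathcal A$. In that case every continuous $\rho\ge\mathbb E$ has the risk-neutral value. Risk attitude can still matter through non-ergodicity, background liabilities or non-convex preferences.

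### 3.2 Adapted eigenfunctions

**Definition 3.6.** An *adapted eigenfunction* is a bounded random vector $\psi$, of any finite dimension, such that $\psi(1)=U\psi$ for some $\mathcal G_1$-measurable orthogonal matrix $U$. We write $\mathcal K_0$ for the $\sigma$-algebra generated by all adapted eigenfunctions, and $\mathcal K=\bigvee_t\tau^{-t}\mathcal K_0$.

Thus $\psi(t)=U_t\psi$, where $U_t=U(t-1)\cdots U(0)$ is known to the agent at time $t$, although $\psi$ may be hidden.

For $B\in\mathcal G_0$, the sign $\psi=2\mathbf 1_B-1$ is an adapted eigenfunction with $U=\psi\,\psi(1)$. Hence $\mathcal G_0\subset\mathcal K_0$. Since $\psi=U^{\mathsf T}\psi(1)$ in general, the $\sigma$-algebras $\tau^{-t}\mathcal K_0$ increase. Direct sums and tensor products of adapted eigenfunctions are again adapted eigenfunctions. The variables $p\cdot\psi$, with $p$ a constant vector, therefore form an algebra that is dense in $L^2(\mathcal K_0)$.

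For $f\in L^\infty_{\mathcal F}$ put
$$N_T(f)=\sup\Big\{\Big\|\frac1T\sum_{t<T}a_tf(t)\Big\|:\ (a_t)\text{ adapted},\ |a_t|\le1\Big\}.$$

**Theorem 3.7.** If $\mathbb E[f|\mathcal K_0]=0$, then $N_T(f)\to0$. Otherwise $\inf_TN_T(f)>0$.

*Proof.* Suppose first that $\mathbb E[f|\mathcal K_0]\ne0$. Then $\beta=\mathbb E[\psi f|\mathcal G_0]$ is non-zero for some adapted eigenfunction $\psi$. Since $\mathbb E[\psi f(t)|\mathcal G_t]=U_t^{\mathsf T}\beta(t)$, the coordinates of $\psi$ satisfy
$$\sum_k\mathbb E\big|\mathbb E[\psi_kf(t)|\mathcal G_t]\big|\ge\mathbb E|\beta|>0\qquad\text{for all }t\ge0.\tag{3.1}$$
Taking $a_t=\operatorname{sign}\mathbb E[\psi_kf(t)|\mathcal G_t]$ for each $k$ gives $N_T(f)\sum_k\|\psi_k\|\ge\mathbb E|\beta|$.

Now let $\mathbb E[f|\mathcal K_0]=0$ and $|f|\le1$. We proceed in four steps.

*Step 1: A limiting strategy.* Since $a_t=\frac12\int_{-1}^1\operatorname{sign}(a_t-x)\,dx$, it suffices to consider signs $a_t\in\{-1,1\}$. This is the switching problem with $\mathcal I=\{-1,1\}$ and $\tilde g_{i,j}=jf$.

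Apply Lemma 3.3 with $\mathcal D=\{0\}$, and let $F(\omega,a)=\lim_LC_L(a)(\omega)$. Then $F$ is invariant and $|F|\le1$. Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\nu_\omega)$, regarded as a function of $\omega$. Letting $L\to\infty$ in the lemma and using the invariance of $F$, we obtain
$$\limsup_TN_T(f)^2\le\int F^2\,d\mathbb P_\nu=\int Fa_0f\,d\mathbb P_\nu=\mathbb E\big[f\,\langle F,a_0\rangle\big].$$
It therefore suffices to show that $\langle F,a_0\rangle$ is $\mathcal K_0$-measurable.

Put $\mathcal Z_t=\mathcal G_t\otimes\mathcal B_t$ and $\mathcal Z=\mathcal G\otimes\mathcal B$. By Definition 3.2 and a monotone class argument,
$$\text{the inner product of two }\mathcal Z_t\text{-measurable functions is }\mathcal G_t\text{-measurable.}\tag{3.2}$$

*Step 2: A covariance operator that depends only on the past.* The measure $\mathbb P(d\omega)\nu_\omega(da)\nu_\omega(da')$ is invariant under $\tau\times S\times S$. Under it, let $k(\omega,a,a')$ be the conditional expectation of $F(\omega,a)F(\omega,a')$ given $\mathcal G\otimes\mathcal B\otimes\mathcal B$. Both this product and this $\sigma$-algebra are invariant, so $k$ is invariant. By (2.1), we may take $k$ to be $\mathcal G_0\otimes\mathcal B_0\otimes\mathcal B_0$-measurable.

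Let $K_\omega$ be the integral operator on $L^2(\nu_\omega)$ with kernel $k(\omega,\cdot,\cdot)$. Its range consists of $\mathcal B_0$-measurable functions. As in (3.2), $K$ preserves $\mathcal Z_0$-measurability.

Let $\varphi,\varphi'$ be $\mathcal Z$-measurable, with norm at most one in each $L^2(\nu_\omega)$. Integration over events in $\mathcal G$ shows that
$$\langle K\varphi,\varphi'\rangle=\mathbb E\big[\langle F,\varphi\rangle\langle F,\varphi'\rangle\,\big|\,\mathcal G\big].\tag{3.3}$$
The Gram–Schmidt procedure, applied to cylinder indicators, gives $\mathcal Z$-measurable functions $e_n$ whose non-zero members form an orthonormal basis of each $L^2(\nu_\omega)$. By (3.3), $K_\omega$ is almost surely symmetric and positive semidefinite, and
$$\operatorname{tr}K=\mathbb E[\langle F,F\rangle|\mathcal G]\le1.$$

*Step 3: Construction of adapted eigenfunctions.* Fix $\varepsilon>0$ and let $\Pi_\omega$ be the spectral projection of $K_\omega$ for $(\varepsilon,\infty)$. Its rank $d(\omega)$ is at most $R=\lceil1/\varepsilon\rceil$. It is the strong limit of a fixed sequence of polynomials in $K_\omega$, so $\Pi$ preserves both $\mathcal Z_0$- and $\mathcal Z$-measurability.

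The range of $\Pi_\omega$ lies in that of $K_\omega$. It is therefore spanned by the functions $\Pi_\omega\mathbf 1_E$, with $E$ a cylinder in $\mathcal B_0$. By Gram–Schmidt and (3.2), $d$ is $\mathcal G_0$-measurable and there is a $\mathcal Z_0$-measurable vector $\varphi=(\varphi_1,\dots,\varphi_R)$ whose first $d(\omega)$ entries are an orthonormal basis of this range. We set its other entries to zero.

Composition with $S$ is a unitary map from $L^2(\nu_{\tau\omega})$ onto $L^2(\nu_\omega)$. Since $k$ is invariant, it intertwines $K_{\tau\omega}$ and $K_\omega$. Hence $d$ is invariant, and $\varphi^+(\omega,a)=\varphi(\tau\omega,Sa)$ provides a second orthonormal basis of the range of $\Pi_\omega$.

So $\varphi^+=U\varphi$, where $U$ is the orthogonal block diagonal matrix with blocks $(\langle\varphi^+_l,\varphi_{l'}\rangle)_{l,l'\le d}$ and the identity. The vector $\varphi^+$ is $\mathcal Z_1$-measurable, so $U$ is $\mathcal G_1$-measurable by (3.2).

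Now put $\psi=\langle F,\varphi\rangle\in\mathbb R^R$. Bessel's inequality gives $|\psi|\le1$, and invariance of $F$ gives
$$\psi(1)=\langle F,\varphi^+\rangle=U\psi.$$
Thus $\psi$ is an adapted eigenfunction.

*Step 4: Conclusion.* By Step 3 and (3.2), the variable $\langle\Pi F,a_0\rangle=\sum_l\psi_l\langle\varphi_l,a_0\rangle$ is $\mathcal K_0$-measurable. By Parseval's identity and (3.3),
$$\|\langle F-\Pi F,a_0\rangle\|^2\le\mathbb E\sum_n\langle F,(I-\Pi)e_n\rangle^2=\mathbb E\operatorname{tr}\big(K(I-\Pi)\big).$$
The last trace is the sum of the eigenvalues of $K$ not exceeding $\varepsilon$. Its expectation tends to zero with $\varepsilon$, by dominated convergence. So $\langle F,a_0\rangle$ is $\mathcal K_0$-measurable. ∎

### 3.3 The separation principle

For a $\sigma$-algebra $\mathcal H\subset\mathcal F$ containing the null sets, let $C^{\mathcal H}_T(\xi)$ be the average cost when each $\tilde g_{i,j}$ is replaced by $\mathbb E[\tilde g_{i,j}|\mathcal H]$. Call $\mathcal H$ *sufficient* if $\sup_\xi\|C_T(\xi)-C_T^{\mathcal H}(\xi)\|\to0$ for every finite set of modes and all bounded costs.

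**Theorem 3.8.** A $\sigma$-algebra $\mathcal H$ is sufficient if and only if $\mathcal K_0\subset\mathcal H$. In particular, $\mathcal A\subset L^2(\mathcal K)$. Moreover, the following are equivalent:

(a) $\mathcal K_0=\mathcal G_0$.

(b) $\mathcal G_0$ is sufficient.

(c) Every switching problem with bounded costs has a strategy that is long-run optimal for all continuous risk mappings.

(d) For every probability measure $\mathbb Q\ll\mathbb P$ and every $f\in L^\infty_{\mathcal F}$,
$$\frac1T\sum_{t<T}\mathbb E_{\mathbb Q}\big|\mathbb E_{\mathbb Q}[f(t)|\mathcal G_t]-\mathbb E[f(t)|\mathcal G_t]\big|\to0.$$

When these hold, the strategy $\xi^*$ for $\hat g_{i,j}=\mathbb E[\tilde g_{i,j}|\mathcal G_0]$ serves in (c), and $v=\rho(\bar\lambda)$.

*Proof.* With $f_{i,j}=\tilde g_{i,j}-\mathbb E[\tilde g_{i,j}|\mathcal H]$ we have $\|C_T(\xi)-C^{\mathcal H}_T(\xi)\|\le\sum_{i,j}N_T(f_{i,j})$. By Theorem 3.7, $\mathcal H$ is sufficient if it contains $\mathcal K_0$. Conversely, apply sufficiency to the costs $\tilde g_{i,j}=jf$ on the modes $\pm1$. By Theorem 3.7, $\mathbb E[f|\mathcal H]=0$ implies $\mathbb E[f|\mathcal K_0]=0$, so $\mathcal K_0\subset\mathcal H$. This also proves (a)$\Leftrightarrow$(b).

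*(b)$\Rightarrow$(c):* By (b) and (2.5), every $C\in\mathcal A$ satisfies $C\ge\bar\lambda$, while $C_T(\xi^*)\to\bar\lambda$. Now use monotonicity and Theorem 3.4.

*(a)$\Rightarrow$(d):* Let $f'=f-\mathbb E[f|\mathcal G_0]$. The average in (d) is the supremum of $\mathbb E_{\mathbb Q}[T^{-1}\sum_{t<T}a_tf'(t)]$ over adapted $|a_t|\le1$. The integrands are uniformly bounded and have $L^2(\mathbb P)$ norm at most $N_T(f')\to0$. Since $\mathbb Q\ll\mathbb P$, the supremum tends to zero.

It remains to show that (c) and (d) fail when (a) does. In that case, choose a non-zero $\mathcal K_0$-measurable $f$ with $|f|\le1$ and $\mathbb E[f|\mathcal G_0]=0$.

In (3.1) we may take $|\psi|\le1$. For some $k$, condition (d) then fails for the measure with density proportional to $2+\psi_k$.

For the costs $jf$, every $C_T(\xi)$ has mean zero and $\mathcal A=-\mathcal A$. By Theorems 3.4 and 3.7, $\mathcal A$ contains some $C\ne0$. Let $\mathbb Q_\pm$ have densities $1\pm C$. The long-run value of each expectation $\mathbb E_{\mathbb Q_\pm}$ is at most $\mathbb E_{\mathbb Q_\pm}[\mp C]=-\|C\|^2<0$. But $\mathbb E_{\mathbb Q_+}C_T(\xi)+\mathbb E_{\mathbb Q_-}C_T(\xi)=0$ for every $\xi$. No strategy is long-run optimal for both, so (c) fails. ∎

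### 3.4 Relation to systems of RBSΔEs

When separation fails, the equations of Section 2 still determine $\mathcal A$, once the tracked rotation is added to the state.

Fix an adapted eigenfunction with $|\psi|\le1$, and let $p$ range over the unit ball of the same dimension. The map $(\omega,p)\mapsto(\tau\omega,U(\omega)p)$ preserves the product of $\mathbb P$ and the uniform distribution. The filtration $\mathcal G_t\vee\sigma(p)$ is stationary because $U$ is $\mathcal G_1$-measurable. Let $\bar\lambda_\psi(\omega,p)$ be the long-run gain of the risk-neutral ergodic RBSΔEs on this space, with costs
$$\hat g_{i,j}(\omega,p)=p\cdot\mathbb E[\psi\,\tilde g_{i,j}|\mathcal G_0](\omega).$$

**Corollary 3.9.** For almost every $p$,
$$\min_{C\in\mathcal A}\mathbb E[(p\cdot\psi)\,C]=\mathbb E[\bar\lambda_\psi(\cdot,p)].$$
A variable $C\in L^2(\mathcal K)$ belongs to $\mathcal A$ if and only if $\mathbb E[(p\cdot\psi(n))\,C]\ge\mathbb E[\bar\lambda_\psi(\cdot,p)]$ for all such $\psi$, all $n\ge0$ and almost every $p$.

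*Proof.* We have $\mathbb E[(p\cdot\psi)\tilde g_{i,j}(t)|\mathcal G_t]=\hat g_{i,j}(\tau^t\omega,U_tp)$, which is the time-$t$ cost on the extended space. By Fubini's theorem, (2.5) holds for almost every fixed $p$. Taking expectations in $\omega$ gives
$$\inf_{\xi\in\mathcal U}\mathbb E[(p\cdot\psi)C_T(\xi)]\to\mathbb E[\bar\lambda_\psi(\cdot,p)].$$
Theorem 3.4 identifies the limit with the stated minimum.

The function $h\mapsto\min_{C\in\mathcal A}\mathbb E[hC]$ is continuous, positively homogeneous and unchanged by shifting $h$. Positive multiples of the variables $p\cdot\psi(n)$ are dense in $L^2(\mathcal K)$. The second claim follows from the Hahn–Banach theorem. ∎

## 4 Example: Delayed observations

### 4.1 Bounded delays

Suppose that the costs are $\mathcal G_d$-measurable for some $d\ge1$, and let $\hat g_{i,j}=\mathbb E[\tilde g_{i,j}|\mathcal G_0]$. Along any strategy, the differences $(\tilde g-\hat g)_{\xi_{t-1},\xi_t}(t)$ have norm at most $\gamma$ and are orthogonal at lags of $d$ or more. Their sum over $T$ periods thus has norm at most $\gamma\sqrt{2dT}$.

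By (2.5), $C_T(\xi^*)\le C_T(\xi)+e$ for a variable $e$ with
$$T\|e\|\le2\gamma\big(\sqrt{2dT}+\sqrt T+2\big).$$
If $\rho$ is Lipschitz for $\|\cdot\|$ with constant $\Lambda$, as is average value at risk, it follows that
$$\rho(C_T(\xi^*))\le v_T+9\Lambda\gamma\sqrt{d/T}.$$
So the risk-neutral strategy is nearly optimal, at an explicit rate and without any mixing assumption.

### 4.2 Random delays

The next model is related to Kaijser's example of an unstable filter [9]. Let $(X_t)_{t\in\mathbb Z}$ be independent uniform signs. The agent never sees them, but the change $\eta_s=X_{s-1}X_s$ is reported at time $s+D_s$. The delays $D_s\in\{0,1,\dots\}$ are i.i.d., independent of $X$, and known in advance. Thus
$$\mathcal G_t=\sigma\big(D_s,\ \eta_s\mathbf 1_{\{s+D_s\le t\}}:\ s\in\mathbb Z\big).$$
Every report eventually arrives. For every delay distribution, therefore, $\mathcal F=\sigma(X,D)$ is the extension of $\mathcal G$ by the independent sign $X_0$. This extension is compact in the sense of [6, 16].

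**Proposition 4.1.** In this model, $\mathcal K_0=\mathcal G_0$ if and only if $\mathbb ED_0=\infty$.

*Proof.* Let $O=\{s\le0:s+D_s>0\}$ be the set of outstanding reports. By the Borel–Cantelli lemmas it is almost surely finite if $\mathbb ED_0<\infty$, and almost surely infinite otherwise.

In the first case put $\psi=X_0\prod_{s\in O}\eta_s$. Then $\psi(1)=U\psi$, where $U$ is the product of the changes reported at time 1. So $\psi$ is an adapted eigenfunction. It is a uniform sign independent of $\mathcal G$, and hence $\mathcal K_0\ne\mathcal G_0$.

For the second case, expanding the square in the definition of $N_T$ gives, for any bounded $f$,
$$N_T(f)^2\le\frac2T\sum_{n=0}^{T-1}\mathbb E\big|\mathbb E[f(-n)f|\mathcal G_0]\big|.\tag{4.1}$$
Let $\phi$ be a bounded function of the delays and of $X_{-k},\dots,X_k$, and put $f=\phi-\mathbb E[\phi|\mathcal G_0]$. On the event that $O$ meets $(k-n,-k]$, an unreported uniform sign separates the windows on which $\phi(-n)$ and $\phi$ depend. They are then conditionally independent given $\mathcal G_0$, so $\mathbb E[f(-n)f|\mathcal G_0]=0$.

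The probability of this event tends to one, so $N_T(f)\to0$. Theorem 3.7 gives $\mathbb E[\phi|\mathcal K_0]=\mathbb E[\phi|\mathcal G_0]$, and such $\phi$ are dense in $L^2$. ∎

In particular, the adapted decomposition cannot be read off from the classical one relative to $\mathcal G$. It depends on when the observations arrive.

To see the effect on decisions, take the modes $\pm1$ and the costs $\tilde g_{i,j}=jX_0$. Every strategy has expected cost zero, so a risk-neutral agent is indifferent between them. Put
$$q=\mathbb P(O=\emptyset)=\prod_{n\ge0}\mathbb P(D_0\le n).$$
For $f=X_0\mathbf 1_{\{O\ne\emptyset\}}$, the conditional expectation in (4.1) almost surely vanishes for all large $n$. Hence $N_T(f)\to0$. If $\mathbb ED_0=\infty$, then $q=0$ and $\mathcal A=\{0\}$. Otherwise, uniformly in $\xi$,
$$C_T(\xi)-\psi\,\frac1T\sum_{t<T}\xi_tU_t\,\mathbf 1_{\{O=\emptyset\}}(t)\to0\quad\text{in }L^2.$$
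The strategies $\xi_t=\pm U_t$ attain $\pm q\psi$. Birkhoff's theorem and Lemma 3.1 then give
$$\mathcal A=\{\kappa\psi:\ \kappa\text{ is }\mathcal G\text{-measurable},\ |\kappa|\le q\}.$$

Now give the agent a background liability $X_0$ and entropic risk aversion $\theta>0$. Since $X_0\psi$ is $\mathcal G$-measurable, she can attain the average cost $-qX_0$, and conditioning on $\mathcal G$ shows that this is optimal. In both cases, Theorem 3.4 yields
$$\lim_{T\to\infty}\ \inf_{\xi\in\mathcal U}\ \frac1\theta\log\mathbb E\,e^{\theta(X_0+C_T(\xi))}=\frac1\theta\log\cosh\big(\theta(1-q)\big).$$
She thus hedges a fraction $q$ of a liability that she never observes, where $q$ is the probability that no report is outstanding.

## Appendix A Properties of the attainable set

*Proof of Lemma 3.1.* By scaling we may take $\gamma=1$. The mean ergodic theorem, applied to a constant strategy, shows that $\mathcal A\ne\emptyset$. Below, $\xi$ and $\xi'$ attain $C$ and $C'$.

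*Invariance.* The strategies $\xi_{t-1}\circ\tau$ and $\xi_{t+1}\circ\tau^{-1}$, with arbitrary initial modes, attain $C\circ\tau$ and $C\circ\tau^{-1}$.

*Decomposability.* Given $B\in\mathcal G$, use $\xi_t$ when $\mathbb P(B|\mathcal G_t)>1/2$ and $\xi'_t$ otherwise. By martingale convergence, this strategy eventually agrees with $\xi$ on $B$ and with $\xi'$ on $B^c$. It therefore attains $\mathbf 1_BC+\mathbf 1_{B^c}C'$.

For the remaining properties we use one estimate. Suppose that $\|C_T(\xi)-C\|\le e$ for all $T\ge s\ge1$. If a strategy agrees with $\xi$ on $[s,t)$, then its total cost $W$ on that interval satisfies
$$\|W-(t-s)C\|\le2te+2.\tag{A.1}$$

*Closedness.* Let $\xi^n$ attain $C^n$, with $C^n\to C$. Choose $T_n$ such that $T_{n+1}\ge2T_n$ and $\|C_T(\xi^n)-C^n\|\le1/n$ for $T\ge T_n$. Follow $\xi^n$ on $[T_n,T_{n+1})$. For $T$ in this interval, the errors in (A.1) sum to at most
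$$2n+4T\sum_{k\le n}2^{k-n}/k=o(T).$$
The resulting strategy attains $C$.

*Convexity.* Define
$$e(s)=\frac1s+\sup_{T\ge s}\max\big(\|C_T(\xi)-C\|,\|C_T(\xi')-C'\|\big).$$
Put $t_0=1$, $\ell_k=\lceil t_k\sqrt{e(t_k)}\rceil$ and $t_{k+1}=t_k+2\ell_k$. Follow $\xi$ on the first half of $[t_k,t_{k+1})$ and $\xi'$ on the second half. We have $\ell_k=o(t_k)$. By (A.1), the cost of this block is within $8t_{k+1}e(t_k)=o(\ell_k)$ of $\ell_k(C+C')$. So $(C+C')/2\in\mathcal A$, and convexity follows from closedness. ∎
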